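\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf Projective Reeds-Shepp car with quadratic cost: boundary rigidity from unbounded weights}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Abstract.}
Let $N$ be a smooth compact connected Riemannian manifold of dimension at least two, with nonempty boundary. Choose two boundary points and a direction at each of them. Consider the infimum of
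$$J[\ga]=\int_0^T\left(|\dot\ga(t)|^2+\beta^2K_{\ga(t)}^2|\dot\ga(t)|^2\right)dt$$
among the curves in $N$ with these end conditions, where $K_\ga$ is the geodesic curvature and cusps are allowed.

\noindent
We prove that these optimal costs, known for $\beta$ in any unbounded set, together with the metric induced on $\partial N$, determine $N$ up to isometry. Nothing is assumed about topology, convexity of the boundary, conjugate points or trapped geodesics. The statement fails for every bounded set of weights.

\noindent
The reason is that $\beta^{-2}$ is a spectral parameter for the Jacobi equation. We also treat curves that may leave $N$ inside a complete manifold, under an assumption on closed geodesics.
\end{quotation}

\section{Introduction}

Let $(M,g)$ be a Riemannian manifold of dimension $n\geq2$. A \emph{configuration} is a point of $M$ together with a tangent direction without orientation, i.e.\ a point of the projective tangent bundle $PTM$. Given two configurations and a weight $\beta>0$, consider the problem
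\begin{equation}\label{e-cost}
J[\ga]=\int_0^T\left(|\dot\ga(t)|^2+\beta^2K_{\ga(t)}^2|\dot\ga(t)|^2\right)dt\ \to\ \min
\end{equation}
among the curves that join them. This is the projective Reeds-Shepp car with quadratic cost. The optimal value is $d_\beta^2/T$, where $d_\beta$ is a sub-Riemannian distance on $PTM$.

Boscain and Rossi \cite{BR} formulated \eqref{e-cost} on an arbitrary surface and solved it on the round sphere for $\beta=1$. The oriented problem on the plane was solved by Sachkov \cite{Sach}. For other weights on the sphere see \cite{MDS}, and for Euclidean spaces see \cite{DMMP}. The motivation is the completion of contours across a hidden region of an image \cite{CS,Pet}, with $g$ accounting for the shape of the retina.

The explicit solutions rely on symmetry. They leave open how the optimal cost depends on a general metric, and how much of the metric it retains. Here we ask the second question in the following form. A compact region $N$ is hidden, and we only know the optimal costs between configurations on its boundary. Can we recover $N$? There are three obstacles.
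\begin{enumerate}
\item Only minimal values are known, and optimal curves may avoid a large part of $N$.
\item Even the entry vector, exit vector and length of every Riemannian geodesic crossing $N$ (the \emph{lens data}) do not determine $N$ in general, see \cite{CK}.
\item Information obtained along different geodesics must be assembled, although an open set of geodesics may never reach the boundary.
\end{enumerate}

Our main result is Theorem \ref{t-main}. Its converse is Proposition \ref{p-bounded}. Together they say the following.
\begin{quote}\it
Let $B\subset(0,\infty)$ be a set of weights. Smooth compact connected Riemannian manifolds of dimension $n\geq2$ with nonempty boundary are determined up to isometry by their boundary metric and their optimal costs between boundary configurations for $\beta\in B$ if and only if $B$ is unbounded.
\end{quote}

The proof rests on a formula for the direct problem, valid for every metric (Theorem \ref{t-exp}). A Riemannian geodesic that enters and leaves $N$ transversally is optimal in $N$ for \eqref{e-cost} once $\beta$ is large, even if it contains conjugate points. Let $R(t)$ be the curvature operator along it. We show that the second order term of the optimal cost near this geodesic is given by a Cayley transform involving the transfer matrix of
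\begin{equation}\label{e-SL}
\ddot j+R(t)j=zj,\qquad z=\beta^{-2}.
\end{equation}
Changing the weight therefore changes the spectral parameter in a Sturm-Liouville equation whose potential is the curvature. One-dimensional inverse spectral theory then gives $R(t)$, one geodesic at a time.

For $\beta=0$ our question is the boundary rigidity problem of Michel \cite{Mi}. The known theorems on boundary and lens rigidity have geometric hypotheses. They cover, for instance, simple surfaces \cite{PU}, certain non-convex surfaces without conjugate points \cite{GMT}, and manifolds of dimension $n\geq3$ with a strictly convex foliation \cite{SUV}. The recent preprint \cite{Lens} treats nontrapping surfaces with strictly convex boundary. Our data are richer than lens data, so we do not settle Michel's conjecture. The closest results without geometric hypotheses use other measurements: the Dirichlet-to-Neumann map of the wave equation \cite{BK} and, for $n\geq 3$, the lengths of all once-broken geodesics \cite{KLU}. A different sub-Riemannian inverse problem, in which the geodesics themselves are given, is studied in \cite{Iv}.

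Several tools are classical. A second variation like the one in Section \ref{s-LQ} appears for elastic curves in \cite{LS}. The spectral step is a matrix Borg-Marchenko theorem \cite{GS,Yu}. We pass from curvature to local isometries as Cartan and Ambrose do \cite{Am}, and we assemble these with the argument of Klingenberg's lemma on the nearest cut point \cite{Kl}.

\subsection{Examples}

In Theorem \ref{t-main} the curves stay in $N$. Theorem \ref{t-free} treats the unconstrained problem of \cite{BR}, in which $N$ lies in a complete manifold whose exterior part is known. It assumes that a dense set of geodesic chords of $N$ do not extend to closed geodesics of at most twice their length.

\subsubsection{A hidden region of the plane}
Replace a disc of $\R^2$ by any compact surface with any smooth metric matching the Euclidean exterior. A geodesic that leaves this region never comes back. Hence the assumption holds, and the exterior costs for unbounded $\beta$ determine the hidden surface, including its genus.

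\subsubsection{The sphere and other closed manifolds}
On the round $S^2$ the assumption holds when $N$ lies in an open hemisphere. On a closed manifold with countably many closed geodesics it holds for every $N$, in particular for the complement of an arbitrarily small ball. We do not know whether the assumption can be dropped. It is not needed when cusps are forbidden and the end directions are oriented (Theorem \ref{t-nocusp}).

\medskip
Section \ref{s-problem} defines the distances and computes their limit as $\beta\to\infty$. Section \ref{s-spectral} relates them to equation \eqref{e-SL}. Section \ref{s-proof} states and proves the rigidity theorems. The Appendix contains two auxiliary facts, with proofs.

\section{Minimizing length and curvature in a Riemannian domain}\label{s-problem}

Throughout, $(M,g)$ is smooth, complete and connected, of dimension $n=m+1\geq2$. A \emph{domain} $N\subset M$ is a compact connected $n$-dimensional submanifold with nonempty smooth boundary. Every compact connected Riemannian manifold with nonempty boundary is a domain in some closed manifold.

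Let $\pi:SM\to M$ be the unit tangent bundle, so that $PTM=SM/\pm$. Let $\phi_t$ be the geodesic flow and $X$ its generator. The word \emph{geodesic} always means Riemannian geodesic. The flow preserves the contact form $\alpha_v(\zeta)=g(v,d\pi\,\zeta)$, and $\alpha(X)=1$. Notice that
\begin{equation}\label{e-norev}
\phi_tv\neq-v\qquad\text{for all }t\in\R,\ v\in SM,
\end{equation}
since equality would give $\phi_{t/2}v=-\phi_{t/2}v$.

\subsection{The sub-Riemannian distances}

A Lipschitz curve $c:[0,T]\to SM$ with projection $\ga=\pi\circ c$ is \emph{horizontal} if $\dot\ga=u\,c$ for a real function $u$. Let $w=\nabla_tc\in c^\perp$ and let $w^\uparrow$ be its vertical lift. Then
$$\dot c=uX+w^\uparrow .$$
On regular arcs of $\ga$ we have $|w|=|u|K_\ga$. A change of sign of $u$ is a cusp, and $u=0$ is a rotation on the spot. As in \cite{BR}, we give a meaning to \eqref{e-cost} on this class by setting
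$$J[c]=\int_0^T(u^2+\beta^2|w|^2)\,dt,\qquad \J[c]=\int_0^T\sqrt{u^2+\beta^2|w|^2}\,dt .$$

\begin{Definition}
For $v,v'\in SM$, $d_\beta(v,v')$ is the infimum of $\J$ over the horizontal curves from $v$ to $\pm v'$. For $v,v'$ based in $N$, $d^N_\beta(v,v')$ is the infimum over those curves whose projection lies in $N$.
\end{Definition}

Both functions depend only on the directions of $v$ and $v'$. We have $\J^2\leq TJ$, with equality after reparametrization at constant speed. So the infimum of $TJ$ is the square of the distance, for any fixed $T$.

\subsection{Chords}

Let $\Sigma$ be the set of unit vectors based on $\partial N$ that point strictly into $N$. It is a hypersurface of $SM$ transversal to $X$. For $v\in\Sigma$ let $\tau(v)\in(0,\infty]$ be the first positive time at which $\pi\phi_tv\in\partial N$. The function $\tau$ is lower semicontinuous.

\begin{Definition}
A vector $v\in\Sigma$ is \emph{regular} if $\tau(v)<\infty$ and $\sigma(v):=\phi_{\tau(v)}v$ points strictly out of $N$. Its \emph{chord} is the geodesic $\pi\phi_tv$, $0\leq t\leq\tau(v)$. A regular vector is \emph{short} if $\phi_tv\neq v$ for $0<t\leq2\tau(v)$.
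\end{Definition}

Regular vectors form an open dense subset of $\Sigma$, on which $\tau$ and $\sigma$ are smooth. Short vectors form an open set. See Lemma \ref{l-chords} for both facts. By \eqref{e-norev}, a regular $v$ is short if and only if $t=\tau(v)$ is the only solution of $\phi_tv=\pm\sigma(v)$ in $[-\tau(v),\tau(v)]$.

\subsection{The limit of large weights}

We separate driving from steering. Given a horizontal curve $c$, put
$$s(t)=\int_0^tu,\qquad \tilde c(t)=\phi_{-s(t)}\,c(t).$$

\begin{Lemma}\label{l-frame}
We have $\dot{\tilde c}=d\phi_{-s}(w^\uparrow)$ and $\alpha(\dot{\tilde c})=0$. If $c(0)=v$ and $\J[c]\leq L$, then $|s|\leq L$ and $\tilde c$ stays within distance $C/\beta$ of $v$ in the Sasaki metric, where $C$ depends only on $v$ and $L$.
\end{Lemma}

\begin{proof}
Differentiation gives $\dot{\tilde c}=-uX+d\phi_{-s}(uX+w^\uparrow)$, and the terms in $X$ cancel. The form $\alpha$ is invariant and vanishes on vertical vectors. Finally, $\int|u|\leq L$ and $\int|w|\leq L/\beta$. So $(s,c)$ stays in a compact set, on which $d\phi_{-s}$ is bounded.
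\end{proof}

The distances are nondecreasing in $\beta$. Hence their limits $d_\infty$ and $d_\infty^N$, with values in $[0,\infty]$, are determined by any unbounded set of weights.

\begin{Proposition}\label{p-limit}
We have $d_\infty(v,v')=\inf\{|t|:\phi_tv=\pm v'\}$. The same formula holds for $d^N_\infty$, where $t$ is restricted to the times for which the geodesic between $0$ and $t$ lies in $N$.
\end{Proposition}

\begin{proof}
Following the geodesic forward or backward costs $|t|$ for every $\beta$. This gives one inequality. Conversely, let $L$ be larger than the limit. Choose $\beta_k\to\infty$ and curves $c_k$ from $v$ to $\pm v'$ of cost at most $L$ for the weight $\beta_k$. By Lemma \ref{l-frame}, $\tilde c_k\to v$ uniformly, and along a subsequence $s_k(T)\to t$ with $|t|\leq L$. Thus $\phi_tv=\pm v'$. Every $t'$ between $0$ and $t$ is a limit of values $s_k(t_k)$, so $\phi_{t'}v=\lim c_k(t_k)$. If the curves lie over $N$, so does $\phi_{t'}v$.
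\end{proof}

\section{A spectral problem along a chord}\label{s-spectral}

In this section we fix a regular vector $v$ and set $T=\tau(v)$. We compute the distance from $v$ to the exit vectors near $\sigma(v)$, up to second order.

\subsection{The Jacobi equation with a parameter}

Choose an orthonormal basis of $v^\perp$ and extend it by parallel transport along $\ga(t)=\pi\phi_tv$. Let $R(t)$ be the symmetric $m\times m$ matrix of $\mathrm{Riem}(\cdot,\dot\ga)\dot\ga$ in this frame. For $z\in\C$, let $\Psi_z(t)$ be the matrix that sends $(j(0),\dot j(0))$ to $(j(t),\dot j(t))$ for solutions of $\ddot j+Rj=zj$. It is entire in $z$ and preserves the symplectic form
$$\om\big((a,b),(a',b')\big)=b\cdot a'-a\cdot b' .$$
Define
$$\Theta(z)=\Psi_0(T)^{-1}\Psi_z(T).$$

A vector $\zeta\in T_{\phi_tv}SM$ is the velocity of a curve of unit vectors. Set $\iota_t\zeta=(a,b)\in\R^{2m}$, where $a$ and $b$ are the components, in our frame, of $d\pi\,\zeta$ and of the covariant derivative of that curve. The standard description of the linearized geodesic flow \cite[Chapter 1]{Pa} reads
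\begin{equation}\label{e-iota}
\ker\iota_t=\R X,\qquad \iota_t\circ d\phi_t=\Psi_0(t)\,\iota_0,\qquad d\alpha=\iota_t^*\om .
\end{equation}
In particular $\iota_0$ restricts to an isomorphism $T_v\Sigma\to\R^{2m}$.

\subsection{A linear-quadratic problem}\label{s-LQ}

For $w\in L^2([0,T],\R^m)$, with norm $\|w\|$, put
$$Y_w(t)=\int_0^t\Psi_0(t')^{-1}(0,w(t'))\,dt',\qquad
\Q(w)=\beta^2\|w\|^2+\int_0^T\om(Y_w,\dot Y_w)\,dt .$$
For $Y\in\R^{2m}$ let $Q_\beta(Y)=\inf\{\Q(w):Y_w(T)=Y\}$.

\begin{Proposition}\label{p-LQ}
Let $\beta$ be large enough and write $\Theta=\Theta(\beta^{-2})$. The infimum is attained at a unique $w_Y$, which is smooth in $t$ and linear in $Y$. The matrix $\Theta-\Id$ is invertible and
\begin{equation}\label{e-Q}
Q_\beta(Y)=\om\big(Y,(\Theta-\Id)^{-1}Y\big).
\end{equation}
No other symplectic matrix gives the same quadratic form in \eqref{e-Q}.
\end{Proposition}

\begin{proof}
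Write $Lj=\ddot j+Rj$. By variation of constants, $\Psi_0(t)Y_w(t)=(j,\dot j)(t)$, where $Lj=w$ and $j(0)=\dot j(0)=0$. Since $\Psi_0$ is symplectic,
$$\Q(w)=\int_0^T\left(\beta^2|w|^2-j\cdot w\right)dt .$$
This form is coercive for large $\beta$. The map $w\mapsto Y_w(T)$ is onto, because $j$ may be any smooth function with zero Cauchy data at $0$. Hence the minimizer $w=w_Y$ exists, is unique and depends linearly on $Y$.

If $\eta$ is smooth with compact support in $(0,T)$, adding $L\eta$ to $w$ adds $\eta$ to $j$ and does not change $Y_w(T)$. The first variation gives $\int w\cdot(\beta^2L\eta-\eta)\,dt=0$. So $w$ is smooth and $Lw=\beta^{-2}w$.

Put $k=\beta^2w$ and $\xi=(k(0),\dot k(0))$. Then $k$ solves \eqref{e-SL}, and $Lk=w=Lj$. Therefore $j_0=j-k$ solves $Lj_0=0$ with Cauchy data $-\xi$. Evaluating $j=k+j_0$ and its derivative at $T$, we find
$$Y=(\Theta-\Id)\xi .$$
As $Y$ is arbitrary, $\Theta-\Id$ is invertible. Integration by parts gives
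$$\Q(w)=-\int_0^Tj_0\cdot Lj\,dt=\om\big((j_0,\dot j_0),(j,\dot j)\big)\big|_{t=T}=\om(-\xi,Y)=\om(Y,\xi),$$
which is \eqref{e-Q}.

For the last assertion, let $\Theta$ be any symplectic matrix with $\Theta-\Id$ invertible. Consider the bilinear form $b(Y,Y')=\om(Y,(\Theta-\Id)^{-1}Y')$. Its symmetric part is determined by the quadratic form. Write $Y=(\Theta-\Id)\xi$ and $Y'=(\Theta-\Id)\xi'$. The identity $\om(\xi+Y,\xi'+Y')=\om(\xi,\xi')$ gives
$$b(Y,Y')-b(Y',Y)=-\om(Y,Y').$$
So the quadratic form determines $b$, and hence $\Theta$.
\end{proof}

\begin{Remark}
On the unit sphere $S^2$ with $\beta=1$, equation \eqref{e-SL} becomes $\ddot j=0$, and $\det(\Theta-\Id)=2-2\cos T-T\sin T$. The first positive zero is $2\pi$. This agrees with the conjugate time of the corresponding extremal in the problem on $SU(2)$ used by Boscain and Rossi \cite{BR,BR2}.
\end{Remark}

\subsection{Expansion of the distance}

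Let $\lambda$ be the restriction of $\alpha$ to $\Sigma$. By \eqref{e-iota}, $d\lambda$ is symplectic. Darboux's theorem gives a chart $y$ of $\Sigma$ centered at $v$, with values in $T_v\Sigma$ and tangent to the identity, and a function $h$ with $h(0)=0$, such that
\begin{equation}\label{e-darboux}
\lambda=\tfrac12\,(d\lambda)_v(y,dy)+dh .
\end{equation}
These choices involve only $(\Sigma,\lambda)$. We denote points of $\Sigma$ near $v$ by their coordinate.

\begin{Theorem}\label{t-exp}
Let $v$ be regular. There is $\beta_0$ such that, for each fixed $\beta\geq\beta_0$,
\begin{equation}\label{e-exp}
d^N_\beta\big(v,\sigma(\bar y)\big)=\tau(\bar y)+h(\bar y)+\tfrac12\,Q_\beta(\iota_0\bar y)+O(|\bar y|^3)\qquad\text{as }\bar y\to0 .
\end{equation}
If $v$ is short, the same holds for $d_\beta$.
\end{Theorem}

\begin{proof}
We identify $T_v\Sigma$ with $\R^{2m}$ through $\iota_0$. Write $\eps=|\bar y|$ and $\ell=\tau(\bar y)+h(\bar y)=T+O(\eps)$. All curves start at $v$ and are defined on $[0,T]$. Constants in $O(\cdot)$ may depend on $\beta$. It suffices to prove
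\begin{equation}\label{e-goal}
\inf TJ=\ell^2+T\,Q_\beta(\bar y)+O(\eps^3).
\end{equation}

\emph{Step 1: an exact identity.} Use $(r,y)\mapsto\phi_r(y)$ as a chart of $SM$ on a small relatively compact neighborhood of $v$. In this chart $\alpha=dr+\lambda$. Extend the basis of $v^\perp$ to a smooth orthonormal basis of $\tilde v^\perp$ for $\tilde v$ in the chart, and transport it along the geodesic of $\tilde v$.

Consider a horizontal curve with $|s|\leq T+1$ such that $\tilde c=(r,y)$ stays in the chart. Its control $w$ has components in the transported basis, and Lemma \ref{l-frame} gives
\begin{equation}\label{e-sys}
\dot s=u,\qquad \dot y=A(s,r,y)\,w,\qquad \dot r=-\lambda(\dot y).
\end{equation}
Here $A$ is smooth, and $A(s,0,0)w=\Psi_0(s)^{-1}(0,w)$ by \eqref{e-iota}. Conversely, a solution of \eqref{e-sys} defines the horizontal curve $c=\phi_{s+r}(y)$. Put $a=\frac12\int_0^T\om(y,\dot y)\,dt$. There is $C_0$, independent of $\beta$, with
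$$|r(t)|+|y(t)|\leq C_0\|w\|,\qquad |a|\leq C_0\|w\|^2 .$$

Suppose that $s(T)$ is close to $T$ and that $\eps$ is small. Then $c(T)=\sigma(\bar y)$ if and only if
\begin{equation}\label{e-end}
y(T)=\bar y,\qquad s(T)+r(T)=\tau(\bar y).
\end{equation}
In this case $r(T)=-a-h(\bar y)$ by \eqref{e-darboux}, so $s(T)=\ell+a$. Let $\bar u=s(T)/T$ be the mean of $u$. We obtain
\begin{equation}\label{e-exact}
TJ=(\ell+a)^2+T\|u-\bar u\|^2+T\beta^2\|w\|^2 .
\end{equation}

\emph{Step 2: linearization.} Suppose in addition that $\|w\|$ and $\|u-\bar u\|$ are $O(\eps)$. Then $\bar u=1+O(\eps)$, and $s(t)-t$, $r(t)$, $y(t)$ are $O(\eps)$ uniformly in $t$. Hence $|\dot y-\dot Y_w|\leq O(\eps)|w|$. This gives
$$Y_w(T)=\bar y+O(\eps^2),\qquad 2a=\int_0^T\om(Y_w,\dot Y_w)\,dt+O(\eps^3).$$
Substituting in \eqref{e-exact},
\begin{equation}\label{e-lin}
TJ=\ell^2+T\|u-\bar u\|^2+T\Q(w)+O(\eps^3)\ \geq\ \ell^2+T\,Q_\beta(\bar y)+O(\eps^3).
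\end{equation}
Equality holds, up to $O(\eps^3)$, when $u$ is constant and $w=w_Y$ for some $Y$.

\emph{Step 3: the upper bound.} Solve \eqref{e-sys} with $u\equiv\bar u$ and $w=w_Y$. The map $(\bar u,Y)\mapsto(s(T)+r(T),y(T))$ is smooth near $(1,0)$ and sends this point to $(T,0)$. Its differential there is
$$(\delta\bar u,\delta Y)\mapsto\big(T\,\delta\bar u-dh_0(\delta Y),\ \delta Y\big),$$
which is invertible. So \eqref{e-end} has a solution with $\bar u-1$ and $Y$ of order $\eps$. The projection of the resulting curve is $C^1$-close to the chord and has its ends on $\partial N$. The chord is transversal to $\partial N$ at both ends and interior to $N$ in between, so this projection lies in $N$. Step 2 gives the inequality $\leq$ in \eqref{e-goal}.

\emph{Step 4: the lower bound.} By Step 3 we only need to consider curves from $v$ to $\pm\sigma(\bar y)$ with $TJ\leq\ell^2+O(\eps^2)$. We show that Steps 1 and 2 apply to all of them.

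For $d_\beta^N$ put $I=[-\delta,T+\delta]$, and for $d_\beta$ put $I=[-T-\delta,T+\delta]$. Choose $\delta\in(0,1)$ so small that $\pi\phi_{-\delta}v\notin N$ and that $\phi_tv=\pm\sigma(v)$ holds in $I$ only for $t=T$, with the sign $+$. In the first case this is possible by \eqref{e-norev}, since the chord meets $\partial N$ only at its ends. In the second case it is possible because $v$ is short.

For small $\eps$ our curves have $\J\leq T+\delta$, hence $|s|\leq T+\delta$. By Lemma \ref{l-frame}, if $\beta_0$ is large, $\tilde c$ stays in any prescribed neighborhood of $v$. For a curve lying over $N$ this excludes $s(t)=-\delta$. So $s(T)\in I$ in both cases. Now
$$\phi_{s(T)}\tilde c(T)=\pm\sigma(\bar y)$$
and $I$ is compact. For $\beta_0$ large and $\eps$ small, the sign is therefore $+$ and $s(T)$ is as close to $T$ as we wish. Thus Step 1 applies, and \eqref{e-exact} gives
$$TJ\geq\ell^2+T\|u-\bar u\|^2+(T\beta^2-2\ell C_0)\|w\|^2 .$$
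If also $\beta_0^2>4C_0$, it follows that $\|u-\bar u\|$ and $\|w\|$ are $O(\eps)$. Then \eqref{e-lin} gives the inequality $\geq$ in \eqref{e-goal}.
\end{proof}

\section{Proof of the main result}\label{s-proof}

We say that two domains $N_1,N_2$ \emph{have the same boundary} $\partial N$ when an isometry between their boundaries, with the induced metrics, has been fixed. We then identify $TN_1$ and $TN_2$ over $\partial N$ by matching the inward unit normals $\nu$. With this identification $\Sigma$ and $\lambda$ are the same for both domains. An index $i=1,2$ distinguishes the other objects.

\begin{Theorem}\label{t-main}
Let $N_1,N_2$ be smooth compact connected Riemannian manifolds of dimension $n\geq2$ with the same nonempty boundary. Let $B\subset(0,\infty)$ be unbounded. Assume that
$$d^{N_1}_\beta(v,v')=d^{N_2}_\beta(v,v')$$
for all $\beta\in B$ and all unit vectors $v,v'$ based on $\partial N$. Then there is an isometry $N_1\to N_2$ that is the identity on $\partial N$.
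\end{Theorem}

\begin{Theorem}\label{t-free}
Let $N_i\subset M_i$ be domains in smooth complete connected Riemannian manifolds of dimension $n\geq2$. Suppose that the exteriors $M_i\setminus\mathrm{int}\,N_i$ are identified by a Riemannian isometry, and call them $E$. Assume that the short vectors of $N_1$ are dense in $\Sigma$. If $d^1_\beta=d^2_\beta$ for all pairs of unit vectors based in $E$ and all $\beta$ in an unbounded set $B$, then the identity of $E$ extends to an isometry $M_1\to M_2$.
\end{Theorem}

We prove the two theorems together. Let $\Par_i(v,t)$ denote parallel transport from time $0$ to time $t$ along the geodesic of $v$ in $M_i$.

\subsection{The curvature along the chords}

\begin{Proposition}\label{p-lens}
Under the hypotheses of either theorem there is an open dense set $\Sigma_0\subset\Sigma$ of vectors, regular for both domains, on which $\tau_1=\tau_2$ and $\sigma_1=\sigma_2$. In the case of Theorem \ref{t-free} these vectors are short for both domains.
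\end{Proposition}

\begin{proof}
For Theorem \ref{t-main}, let $\Sigma_0$ be the set of vectors regular for both domains, and let $v\in\Sigma_0$. By Proposition \ref{p-limit}, the only boundary vectors $v'\neq\pm v$ with $d^{N_i}_\infty(v,v')<\infty$ are $\pm\sigma_i(v)$, and the value is $\tau_i(v)$. These vectors do differ from $\pm v$, by \eqref{e-norev}. Since both $\sigma_i(v)$ point outward, the claim follows.

For Theorem \ref{t-free}, let $\Sigma_0$ be the set of vectors short for $N_1$ and regular for $N_2$. Let $v\in\Sigma_0$, $T=\tau_1(v)$ and $v'=\sigma_1(v)$. For small $\eps\geq0$ the vector $v_\eps=\phi_{-\eps}v$ is based in $E$ and is the same in both manifolds. By Proposition \ref{p-limit},
$$d^2_\infty(v_\eps,v')=d^1_\infty(v_\eps,v')=T+\eps .$$
Taking $\eps=0$, the equation $\phi^2_tv=\pm v'$ has a solution with $|t|=T$ and none with $|t|<T$. The solution $t=-T$ is impossible, as it would give $d^2_\infty(v_\eps,v')\leq T-\eps$. So $t=T$ is the only solution in $[-T,T]$. It follows that $\tau_2(v)\leq T$ and that $v$ is short for $N_2$. Exchanging the roles of the two manifolds gives $\tau_2(v)=T$. Then $\sigma_2(v)=\pm v'$, and the sign is $+$ because both vectors point outward.
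\end{proof}

\begin{Proposition}\label{p-curv}
Let $v\in\Sigma_0$ and $T=\tau(v)$. Use the same basis of $v^\perp$ in both manifolds. Then
$$R_1=R_2\ \text{ on }[0,T],\qquad \iota^1_0=\iota^2_0\ \text{ on }T_v\Sigma,\qquad \Par_1(v,T)=\Par_2(v,T).$$
\end{Proposition}

\begin{proof}
Let $G$ be the matrix with $\iota_0^2=G\iota_0^1$ on $T_v\Sigma$. Let $G'$ be the matrix with $\iota_T^2=G'\iota_T^1$ on the tangent space at $\sigma(v)$ to the set of unit vectors based on $\partial N$. Both are symplectic by \eqref{e-iota}.

The first component of $\iota$ does not involve the connection, and by transversality it vanishes on these tangent spaces only at vertical vectors. On vertical vectors the second component does not involve the connection either. Hence
\begin{equation}\label{e-G}
G=\begin{pmatrix}\Id&0\\S&\Id\end{pmatrix},\qquad G'=\begin{pmatrix}U&0\\S'&U\end{pmatrix},
\end{equation}
where $U$ is the orthogonal matrix relating the two transported bases of $\sigma(v)^\perp$. The maps $\sigma_1$ and $\sigma_2$ agree near $v$, and $\iota_T^i\circ d\sigma=\Psi_0^i(T)\iota^i_0$ by \eqref{e-iota}. Therefore
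$$\Psi^2_0(T)\,G=G'\,\Psi^1_0(T).$$

Apply Theorem \ref{t-exp} to both manifolds, with the same chart $y$ and the same $h$. For all large $\beta\in B$ we obtain $Q^1_\beta=Q^2_\beta\circ G$. By the last assertion of Proposition \ref{p-LQ},
$$\Theta_1(z)=G^{-1}\Theta_2(z)\,G$$
for $z=\beta^{-2}$. These values accumulate at $0$ and both sides are entire, so the equality holds on $\C$. Combining the last two displays,
$$\Psi^2_z(T)\,G=G'\,\Psi^1_z(T)\qquad\text{for all }z\in\C .$$
Lemma \ref{l-BM} now gives $R_1=R_2$ and $G=G'=\Id$. In particular $U=\Id$, which together with $\sigma_1(v)=\sigma_2(v)$ says that the parallel transports agree.
\end{proof}

\subsection{Construction of the isometry}

We use the standard fact that two local isometries on a connected open set coincide if they have the same value and differential at one point.

\begin{proof}[Proof of Theorems \ref{t-main} and \ref{t-free}]
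Define $F_i:\Sigma\times\R\to M_i$ by $F_i(v,t)=\pi\phi^i_tv$. Since $\Sigma$ is transversal to the flow, $F_i$ is a submersion, and so an open map.

\emph{Step 1: $\tau_1=\tau_2$ on all of $\Sigma$.} Suppose that $t=\tau_2(v)<\tau_1(v)$. Then $F_2(v,t)\in\partial N_2$. As $F_2$ is open and $\Sigma_0$ is dense, there are points $(v',t')$ arbitrarily near $(v,t)$ with $v'\in\Sigma_0$ and $F_2(v',t')\notin N_2$. By lower semicontinuity of $\tau_1$ we get $\tau_2(v')<t'<\tau_1(v')$, a contradiction. The other inequality is symmetric.

Thus the open set $D=\{(v,t):0<t<\tau(v)\}$ is common to both manifolds, and $F_i(D)\subset\mathrm{int}\,N_i$. By continuity, Proposition \ref{p-curv} gives $\iota^1_0=\iota_0^2$ for all $v\in\Sigma$, and $R_1=R_2$ on $D$.

\emph{Step 2: local isometries.} Put $\mathcal I(v,t)=\Par_2(v,t)\Par_1(v,t)^{-1}$. This is a linear isometry, and we claim that
$$dF_2=\mathcal I\circ dF_1\qquad\text{on }D.$$
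On $\partial_t$ this is clear. For $\zeta\in T_v\Sigma$, the field $dF_i(\zeta)$ is a Jacobi field. Its tangential component is the constant $\lambda(\zeta)$. Its normal components solve $\ddot j+R_ij=0$ with Cauchy data $\iota_0^i\zeta$. None of these depends on $i$, which proves the claim.

So $F_2$ is locally constant on the fibers of $F_1$. Near each $(v,t)\in D$ we can therefore write $F_2=f_{v,t}\circ F_1$, for a unique germ $f_{v,t}$ at $F_1(v,t)$. It is the germ of a local isometry, with differential $\mathcal I(v,t)$.

\emph{Step 3: good points.} Let $\rho$ be the distance to $\partial N$ in $N_1$. A \emph{foot} of $x\in\mathrm{int}\,N_1$ is a nearest boundary point $p$. For each foot we have $(\nu_p,\rho(x))\in D$ and $F_1(\nu_p,\rho(x))=x$. Call $x$ \emph{good} if the germ $f_{\nu_p,\rho(x)}$ is the same for all its feet, and in that case let $f(x)$ be the value of this germ at $x$. Points near $\partial N$ have a single foot, so they are good.

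Let $x$ be good and let $\varphi$ represent its germ. The identity $F_2=\varphi\circ F_1$ holds on an open set containing $(\nu_p,\rho(x))$ for every foot $p$. Feet of points tending to $x$ accumulate only at feet of $x$. Hence all points near $x$ are good, with germ $\varphi$. So the good set is open, and $f$ is a local isometry on it whose germs are the $f_{\nu_p,\rho(x)}$.

\emph{Step 4: all interior points are good.} Otherwise the points that are not good form a nonempty compact set. Let $x$ minimize $\rho$ on it, and put $\rho_0=\rho(x)$. Let $p,p'$ be feet of $x$ with different germs, represented by local isometries $\varphi,\varphi'$ on a small ball $V$ around $x$. Let $\xi,\xi'$ be the velocities at $x$ of the normal geodesics from $p,p'$.

Suppose first that $\xi\neq-\xi'$. For small $\eps>0$, let $W\subset V$ be the open ball of radius $\eps$ centered at $F_1(\nu_p,\rho_0-\eps)$. On $W$ we have $\rho<\rho_0$, so $f$ is a local isometry there. The center of $W$ has $p$ as a foot, so $f=\varphi$ near the center, and hence on $W$. In the same way $f=\varphi'$ on the ball $W'$ associated with $p'$. Since $\xi\neq-\xi'$, the two centers are at distance less than $2\eps$. So $W\cap W'$ is a nonempty open set, and $\varphi=\varphi'$ on $V$. This is a contradiction.

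Suppose now that $\xi=-\xi'$. Then $\nu_p$ is regular for $N_1$, with $\tau(\nu_p)=2\rho_0$ and $\sigma_1(\nu_p)=-\nu_{p'}$. Approximating $\nu_p$ by vectors of $\Sigma_0$, we get from Propositions \ref{p-lens} and \ref{p-curv}
$$\phi^2_{2\rho_0}\nu_p=-\nu_{p'},\qquad \Par_1(\nu_p,2\rho_0)=\Par_2(\nu_p,2\rho_0).$$
The first equality gives $F_2(\nu_p,\rho_0)=F_2(\nu_{p'},\rho_0)$, that is $\varphi(x)=\varphi'(x)$. It also shows that, for both $i$,
$$\Par_i(\nu_p,2\rho_0)=\Par_i(\nu_{p'},\rho_0)^{-1}\Par_i(\nu_p,\rho_0).$$
The second equality then gives $\mathcal I(\nu_p,\rho_0)=\mathcal I(\nu_{p'},\rho_0)$, that is $d\varphi_x=d\varphi'_x$. Again $\varphi=\varphi'$, a contradiction.

\emph{Step 5: conclusion.} We have a local isometry $f:\mathrm{int}\,N_1\to\mathrm{int}\,N_2$. Near the boundary $f(F_1(\nu_p,t))=F_2(\nu_p,t)$, so $f$ extends smoothly by the identity on $\partial N$. The conclusions of Propositions \ref{p-lens} and \ref{p-curv} are symmetric in the two manifolds, so the same construction gives a local isometry in the opposite direction. Both compositions are the identity near the boundary, hence everywhere. This proves Theorem \ref{t-main}.

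For Theorem \ref{t-free}, extend $f$ by the identity on $E$. In normal coordinates around $\partial N$ the extension is the identity on both sides. It is therefore a smooth isometry $M_1\to M_2$.
\end{proof}

\subsection{Bounded sets of weights}

\begin{Proposition}\label{p-bounded}
Let $N$ be a compact connected manifold of dimension $n\geq2$ with nonempty boundary, and let $b<\infty$. There are two non-isometric metrics on $N$ that coincide near $\partial N$ and have the same distances $d^N_\beta$ between boundary configurations for all $\beta\leq b$.
\end{Proposition}

\begin{proof}
Fix a metric and a small closed ball $V$ in the interior, so that $N\setminus V$ is connected. By compactness, any two boundary configurations are joined in $N\setminus V$ by a uniformly bounded number of rotations on the spot and geodesic segments of bounded length. Let $L$ bound the cost $\J$ of these curves for $\beta=b$.

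Multiply the metric by a function equal to $1$ outside $V$, so large on a shell that a smaller ball $V'\subset V$ is at distance greater than $L+1$ from $\partial V$. A curve from $\partial N$ that reaches $V'$ costs more than $L+1$, whatever the metric inside $V'$. Hence for $\beta\leq b$ the boundary distances do not depend on the metric inside $V'$. Choose two such metrics with different volumes.
\end{proof}

\subsection{Curves without cusps}

Let $H(x)=\sqrt{1+x^2}$ or $H(x)=1+x^2/2$. The second choice gives Euler's elastic energy. For $v\neq v'$ in $SM$, let $e_\beta(v,v')$ be the infimum of $\int H(\beta K_\ga)\,ds$ over smooth unit speed curves of any length with initial velocity $v$ and final velocity $v'$. Define $e^N_\beta$ in the same way with curves in $N$. The value $+\infty$ is allowed.

\begin{Theorem}\label{t-nocusp}
Theorem \ref{t-main} holds with $e^{N}_\beta$ in place of $d^{N}_\beta$. Theorem \ref{t-free} holds with $e_\beta$ in place of $d_\beta$, without the assumption on short vectors.
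\end{Theorem}

\begin{proof}
The velocity of such a curve is horizontal with $u>0$, and $\J\leq\int H\,ds$. In particular $s(t)\geq0$. The proof of Proposition \ref{p-limit} then shows that the limit as $\beta\to\infty$ is $\inf\{t\geq0:\phi_tv=v'\}$, with the same restriction on $t$ for curves in $N$. For regular $v$, the minimum of this limit over boundary vectors $v'\neq v$ is $\tau(v)$, and it is attained only at $\sigma(v)$. So $\tau_1=\tau_2$ and $\sigma_1=\sigma_2$ on the set $\Sigma_0$ of vectors regular for both domains.

We next check \eqref{e-exp} for every regular $v$. The curve in Step 3 of the proof of Theorem \ref{t-exp} is smooth, with $u\equiv\bar u=1+O(\eps)$. Its cost is at most
$$\int_0^T\Big(\bar u+\frac{\beta^2|w|^2}{2\bar u}\Big)dt=\ell+a+\tfrac12\beta^2\|w\|^2+O(\eps^3)=\ell+\tfrac12Q_\beta(\bar y)+O(\eps^3).$$
For the lower bound, reparametrize a competitor so that $\J^2=TJ$. Since $s\geq0$, Step 4 applies with $I=[0,T+\delta]$, whether or not $v$ is short.

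The proofs of Proposition \ref{p-curv} and of the existence of the isometry use the costs only through these two facts.
\end{proof}

\appendix
\section{Basic results on chords and Sturm-Liouville equations}

\subsection{Regular vectors}

\begin{Lemma}\label{l-chords}
Regular vectors form an open dense subset of $\Sigma$, on which $\tau$ and $\sigma$ are smooth. Short vectors form an open subset of $\Sigma$.
\end{Lemma}

\begin{proof}
Openness of the regular set and smoothness follow from the implicit function theorem. A period of a regular vector $v$ is at least $\tau(v)$. So $v$ is short when $\phi_tv\neq v$ on the compact interval $[\tau(v),2\tau(v)]$, which is an open condition.

The map $(v,t)\mapsto\phi_tv$ is a local diffeomorphism $\Sigma\times\R\to SM$. It pulls the Liouville measure back to $\mu\otimes dt$, with $\mu$ a smooth positive measure on $\Sigma$. It is injective on $\{0<t<\tau(v)\}$, which it maps over the compact set $N$. Hence $\int\tau\,d\mu<\infty$, and $\tau$ is finite almost everywhere.

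The unit vectors tangent to $\partial N$ form a submanifold of codimension two in $SM$. Its preimage has dimension $\dim\Sigma-1$, so its projection to $\Sigma$ has measure zero. Thus almost every vector is regular.
\end{proof}

\subsection{A Borg-Marchenko theorem}

The following is the matrix Borg-Marchenko theorem, in a form that allows unknown changes of frame at the two ends. The proof follows the method of spectral mappings \cite{Yu} and the argument of Bennewitz \cite{Be}.

\begin{Lemma}\label{l-BM}
Let $R_1,R_2$ be continuous real symmetric $m\times m$ matrices on $[0,T]$. Let $\Psi^i_z(t)$ be the transfer matrices of $\ddot j+R_ij=zj$, and let $G,G'$ be constant matrices of the form \eqref{e-G}. If $\Psi^2_z(T)G=G'\Psi^1_z(T)$ for all $z\in\C$, then $R_1=R_2$ and $G=G'=\Id$.
\end{Lemma}

\begin{proof}
Put $P(t,z)=\Psi_z^2(t)\,G\,\Psi_z^1(t)^{-1}$, with $m\times m$ blocks $P_{ab}$. It is entire in $z$, it is bounded by $Ce^{C|z|^{1/2}}$, and $P(0,z)=G$, $P(T,z)=G'$. It sends the Cauchy data at $t$ of a solution $j$ of the first equation to those of a solution $\hat j$ of the second, and $\hat j$ does not depend on the choice of $t$.

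Let $A_i,B_i$ be the matrix solutions with $A_i(0)=0$, $\dot A_i(0)=\Id$ and $B_i(T)=0$, $\dot B_i(T)=-\Id$. By \eqref{e-G},
$$j=A_1x+B_1y\quad\Longrightarrow\quad\hat j=A_2x+B_2Uy\qquad(x,y\in\C^m).$$
Fix $t\in(0,T)$ and let $z=k^2\to\infty$ with $\arg k=\pm\pi/4$. Iterating the Volterra equation
$$A_i(t)=\frac{\sinh kt}{k}\,\Id-\int_0^t\frac{\sinh k(t-t')}{k}\,R_i(t')A_i(t')\,dt',$$
and its analogue for $B_i$, shows that the four matrices
$$2ke^{-kt}A_i(t),\qquad 2e^{-kt}\dot A_i(t),\qquad 2ke^{-k(T-t)}B_i(t),\qquad -2e^{-k(T-t)}\dot B_i(t)$$
tend to $\Id$. Given $b\in\C^m$, the conditions $j(t)=0$, $\dot j(t)=b$ form a linear system for $x'=e^{kt}x$ and $y'=e^{k(T-t)}y$. After normalization it tends to the invertible system $x'+y'=0$, $x'-y'=2b$. So for large $|k|$ it has a solution, and $x',y'$ stay bounded. Therefore
$$P_{12}(t,z)\,b=\hat j(t)=O(1/|k|).$$

Thus $P_{12}(t,\cdot)$ is entire of order at most $1/2$ and tends to zero along the imaginary axis. By the Phragm\'en-Lindel\"of principle in the two half-planes it is bounded, and so it vanishes identically. By continuity $P_{12}=0$ for all $t\in[0,T]$.

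Finally,
$$\dot P=\begin{pmatrix}0&\Id\\z-R_2&0\end{pmatrix}P-P\begin{pmatrix}0&\Id\\z-R_1&0\end{pmatrix}.$$
With $P_{12}=0$, three of the blocks of this equation read $P_{11}=P_{22}$, $\dot P_{11}=P_{21}$ and $\dot P_{22}=-P_{21}$. Hence $P_{21}=0$, and $P_{11}=P_{22}$ is constant, equal to its initial value $\Id$. So $G=G'=P=\Id$, and the remaining block gives $R_1=R_2$.
\end{proof}

\end{document}
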